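# The Price of the Fairness Rule in Two-Sided Rating Protocols for Service Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the two-sided rating protocols of Lu et al., users choose whether to request or to provide service, and nobody should have been a client more often than a server. We ask how much welfare this ratio rule costs. We consider a continuum of users with discount factor $\omega=e^{-h}$, truthful but noisy reports, arbitrary rating labels visible to their owners, and a service benefit that exceeds its cost by an explicit margin. The answer depends on the initial mean surplus $B$ of server periods over client periods, which the designer may spread unevenly. As $\omega\to1$, the least welfare loss has order $\sqrt h$ when $B=O(h^{-1/2})$. For larger $B$ it decays at an explicit large-deviation rate, and it is exactly zero when $\liminf hB$ exceeds an explicit constant $a^*$. Thus very patient users need a very large surplus to reach the social optimum $U^*$. For a platform that starts with no surplus, the least total undiscounted loss is $(1+o(1))U^*a^*/h$. When only delivered service is counted, we find the limiting loss exactly. It is positive for every fixed $B\ge1$.

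***Index Terms*—** service exchange, rating protocol, ratio rule, imperfect monitoring, large deviations, game theory

## I. INTRODUCTION

Service exchange platforms face two kinds of free riding. A user may request service without ever offering it, or he may offer service and then make no effort. Ratings, which go back to Kandori [1], are the usual remedy for the second problem. Lu et al. [2] treat both problems together. Their users choose between the roles of client and server, and their social norm has two parts: follow the recommended effort, and keep the ratio $\rho$ of client periods to server periods at most one at all times.

The analysis in [2] represents the second part by a "principle of fairness", under which each role is chosen with probability $1/2$. These requirements differ, because a user who tosses a fair coin violates $\rho\le1$ infinitely often. The difference matters for design. Without money, the natural reward for good reports is extra time as a client, and the ratio rule forbids this reward. We therefore ask: *how much welfare is lost when $\rho\le1$ is taken literally?*

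Earlier work studies ratings and service accounts separately. Stationary rating protocols lose welfare under noisy reports [3]. For a seller facing short-lived buyers, a loss remains however patient he is [4], [5]. Xiao and van der Schaar [6] show that nonstationary ratings approach the social optimum in service exchange as $\omega\to1$, in a model without role choice. For general repeated games with imperfect public monitoring, Hörner and Takahashi [7] establish the convergence rate $\sqrt{1-\omega}$ at strictly individually rational payoffs.

Token systems [8], [9] keep an account like the one behind $\rho$, and approach efficiency with patient users and a large token supply. In those models roles arrive at random and service is verifiable. In two-player favor exchange with private information, Kawahara [10] shows that on the order of $(1-\omega)^{-1/2}$ chips attain the optimal rate $\sqrt{1-\omega}$. In these works the account supplies the incentive. Here it constrains the incentives that ratings can supply. We know of no earlier determination of the cost of this constraint.

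Under the assumptions of Section II, our contributions are as follows.

(i) We bound the loss of every sustainable protocol from below by the expected overshoot of a discounted sum of independent two-valued variables (Theorem 1).

(ii) As $\omega\to1$, we determine the order of the optimal loss for small surpluses, its exact exponent for larger ones, and the critical surplus at which it vanishes (Theorem 2).

(iii) For the rule $\rho\le1$ imposed from the first period, we determine the least total loss, with its leading constant (Theorem 3).

(iv) If offers of service earn no credit unless they are used, we determine the limiting loss exactly. With a fixed surplus, patience does not remove it (Theorem 4).

We use several standard tools: promised utilities [11], drift arguments and exponential tilting [12]. The use of a discounted sum as a potential comes from ruin theory with interest [13]. The lower bound in Theorem 4 adapts the best-signal argument of [4], [5].

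Section II describes the model, and Section III formulates the design problem and proves the lower bound. Section IV constructs the protocols. Section V evaluates the constants, and Section VI concludes.

## II. SYSTEM MODELS

### A. Service Exchange Dilemma Game

There is a unit continuum of users, and we use the usual exact law of large numbers. In each period $t=0,1,\dots$, every user chooses to be a client or a server. A matched server then chooses effort $H$, at cost $s>0$, or $L$, at no cost.

Payoffs are those of [2]. A client receives $(1-\varepsilon)b-c$ under $H$, $\varepsilon b-c$ under $L$, and $-c$ if unmatched. An unmatched server receives $0$. The client reports the effort truthfully, but each report is independently reversed with probability $\varepsilon\in(0,1/2)$. Users discount by $\omega\in(0,1)$.

**TABLE I. Summary of notation**

| Notation | Meaning |
|---|---|
| $g=(1-\varepsilon)b-c$ | payoff of a client who receives $H$ |
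| $U^*=(g-s)/2$ | social optimum per user and period |
| $\kappa=\varepsilon s/(1-2\varepsilon)$ | information rent per service |
| $m=g+s$ | payoff gap between the two roles |
| $z_+=m+\kappa,\quad z_-=g-\kappa$ | weights of a good and a bad report |
| $h=-\ln\omega,\quad \nu=1-\omega^2$ | discounting parameters |
| $a^*=\ln(z_+/m)$ | critical constant |

Throughout the paper we assume
$$\varepsilon b\le c,\qquad g>s+3\kappa. \tag{1}$$
The first inequality says that low-effort service is not worth requesting. The second is equivalent to $z_+<2z_-$, and it reduces to $g>s$ as $\varepsilon\to0$.

Let $Z$ equal $z_+$ with probability $1-\varepsilon$ and $z_-$ with probability $\varepsilon$. Then
$$\mathbb EZ=m,\qquad z_+-z_-=\frac{s}{1-2\varepsilon},\qquad \sigma^2:=\operatorname{Var}Z=\frac{\varepsilon(1-\varepsilon)s^2}{(1-2\varepsilon)^2}.$$

### B. Two-Sided Rating Protocols

**Definition 1.** A *protocol* consists of a standard Borel set of labels, an initial label distribution, and the following rules, which may depend on the date.

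- Each user is recommended a role according to his label.
- Clients and servers are matched at random according to their labels, and some may be left unmatched. Each matched server is recommended an effort.
- Each user's label is updated, possibly at random, from the labels, roles, recommendation and report in his interaction.

Users see their own label and their partner's. The protocol is *sustainable* if no user ever gains by a unilateral deviation.

Under compliant play, a user is one of four kinds. A *served* client has payoff $g$, and a *working* server has payoff $-s$. Any other server is *idle* and has payoff $0$. Any other client is *refused* and has payoff at most $0$.

Served clients and working servers have equal mass. If $\iota_t$ is the mass of idle servers, the mean payoff in period $t$ therefore satisfies
$$U_t\le U^*(1-\iota_t), \tag{2}$$
with equality if nobody is refused.

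**Definition 2.** Each user has an initial integer *balance* $k_0\ge0$. His balance $k_t$ rises by one after a period as a server and falls by one after a period as a client. A protocol *obeys the ratio rule* if, under compliant play, $k_t\ge0$ almost surely for all $t$.

***Remark:*** When $k_0=0$ for everyone, this is the requirement $\rho\le1$ of [2]. Positive and uneven initial balances describe the same platform at a later date, or a platform that hands out allowances. Definition 1 is broader than the binary protocols of [2], so the losses below do not come from a shortage of labels.

## III. PROBLEM FORMULATION

### A. Sustainable Conditions

Follow one randomly chosen compliant user. Let $\mathcal F_t$ be his history up to the matching and recommendation in period $t$. Let $u_t$ be his payoff and $v_t=\mathbb E[\sum_{j\ge0}\omega^ju_{t+j}\mid\mathcal F_t]$ his long-term utility. It is convenient to work with his *shortfall*
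$$Y_t=(1+\omega)g-\nu v_t=\nu\,\mathbb E\Big[\sum_{j\ge0}\omega^j(g-u_{t+j})\,\Big|\,\mathcal F_t\Big].$$
The shortfall is bounded and nonnegative, and it satisfies
$$Y_t=\nu(g-u_t)+\omega\,\mathbb E[Y_{t+1}\mid\mathcal F_t]. \tag{3}$$

**Lemma 1.** For a working server, let $Y^+$ and $Y^-$ be the conditional means of $Y_{t+1}$ after a good and a bad report. A one-shot deviation to $L$ is unprofitable if and only if, for some $\lambda\ge1$,
$$\omega Y^\pm=Y_t-\nu\big(m+\lambda(z_\pm-m)\big). \tag{4}$$

*Proof:* Effort affects the future only through the report. The deviation saves $s$ and lowers the probability of a good report by $1-2\varepsilon$. It is therefore unprofitable exactly when $\omega(Y^--Y^+)=\lambda\nu(z_+-z_-)$ with $\lambda\ge1$. Solving this equation together with (3) gives (4). ∎

### B. Optimization Problem with Constraints

Social welfare is $U=(1-\omega)\sum_t\omega^tU_t$. For a stationary protocol this is the expected one-period utility used in [2]. The *loss* is $\Delta=U^*-U$, so that
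$$\mathbb EY_0=(1+\omega)(m/2+\Delta). \tag{5}$$

**Definition 3.** The *optimal loss* $\Lambda(\omega,B)$ is the infimum of $\Delta$ over sustainable protocols and initial balances that obey the ratio rule with $\mathbb Ek_0\le B$.

A user with balance $B$ can postpone his server periods to the dates $B,B+2,B+4,\dots$, but no further. This suggests the random variable
$$X=\nu\sum_{j\ge0}\omega^{2j}Z_j,$$
where the $Z_j$ are independent copies of $Z$. It has mean $m$ and essential supremum $z_+$. With $X$ and $Z$ independent,
$$\omega^2X+\nu Z\ \text{ has the same law as }\ X. \tag{6}$$

**Theorem 1.** For every $\omega\in(0,1)$ and $B\ge0$,
$$\Lambda(\omega,B)\ \ge\ \frac{U^*}{m+2\kappa}\;\mathbb E(\omega^BX-m)_+ .$$
In particular, $\Lambda(\omega,B)>0$ whenever $hB<a^*$.

*Proof:* Put $\Pi(k,Y)=\mathbb E(\omega^kX-Y)_+$ for real $k,Y\ge0$. This function is bounded, jointly convex, nonincreasing in each variable, and 1-Lipschitz in $Y$. We claim that
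$$\omega\,\mathbb E[\Pi(k_{t+1},Y_{t+1})\mid\mathcal F_t]\ \ge\ \Pi(k_t,Y_t)-\nu(s+\kappa)\mathbf 1\{\text{idle at }t\}. \tag{7}$$
Write $(k,Y)=(k_t,Y_t)$. In each case we first apply Jensen's inequality in $Y_{t+1}$.

*Client.* The new balance is $k-1$, and $\omega\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y$ by (3). So the left side of (7) is at least $\Pi(k,Y)$.

*Working server.* By (4), the left side is at least
$$\mathbb E\big(\omega^{k+2}X+\nu m+\lambda\nu(Z-m)-Y\big)_+ .$$
Since $Z-m$ has mean zero, this expression is nondecreasing in $\lambda\ge0$. It is therefore at least
$$\mathbb E(\omega^{k+2}X+\nu Z-Y)_+\ \ge\ \mathbb E\big(\omega^k(\omega^2X+\nu Z)-Y\big)_+=\Pi(k,Y). \tag{8}$$
Here we used $k\ge0$, $Z>0$ and (6).

*Idle server.* By (3), the left side is at least $\mathbb E(\omega^{k+2}X+\nu g-Y)_+$. Since $g\ge Z-(s+\kappa)$, inequality (8) gives (7).

Multiply (7) by $\omega^t$, take expectations and sum. By (2),
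$$\mathbb E\Pi(k_0,Y_0)\le\nu(s+\kappa)\sum_t\omega^t\iota_t\le2(s+\kappa)\Delta/U^*.$$
By (5), $\mathbb EY_0\le m+2\Delta$, so convexity gives $\mathbb E\Pi(k_0,Y_0)\ge\Pi(B,m)-2\Delta$. The theorem follows because $2(U^*+s+\kappa)=m+2\kappa$. ∎

### C. Stationary Rating Distribution

From now on, constructions assume that $h$ is sufficiently small. The letter $C$ denotes positive constants that may change from line to line. They do not depend on $h$, on $B$, or on the parameters $\eta$ and $\delta$ below.

By (1), we can fix $\bar x$ with $z_+<me^{\bar x}<2z_-$. A *state* is a pair $(Y,k)\in[0,me^{\bar x}]\times\{0,1,2,\dots\}$. It changes under three actions:
$$
\begin{array}{lll}
\text{request:}& Y'=Y/\omega,& k'=k-1,\\
\text{work:}& Y'=(Y-\nu Z)/\omega,& k'=k+1,\\
\text{rest:}& Y'=(Y-\nu g)/\omega,& k'=k+1.
\end{array} \tag{9}
$$
Here $Z=z_+$ after a good report and $Z=z_-$ after a bad one. A resting user is an idle server. We also allow *uncredited* work and rest, for which $k'=k$. The counter $k$ is then a lower bound on the true balance.

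A *schedule* is a rule for choosing one user's actions that surely keeps him in the state space. It may depend on his history. The *frequency* of an event is the upper limit of its time-averaged probability.

**Lemma 2.**

(a) Suppose that the time averages of $\mathbb Ek_t$ under a schedule are bounded. Then some weak limit point of the time-averaged laws of state and action is the law of a stationary Markov schedule.

(b) Let a stationary Markov schedule have $\mathbb Ek\le B$, where $B\ge1$, and action probabilities $p_{\rm req},p_{\rm work},p_{\rm rest}$. If $p_{\rm req}=p_{\rm work}$, it defines a sustainable protocol that obeys the ratio rule, has shortfall $Y$, and has loss $U^*p_{\rm rest}$. In general,
$$\Lambda(\omega,B)\le U^*\big(p_{\rm rest}+(p_{\rm work}-p_{\rm req})_+\big).$$

*Proof:* (a) The time-averaged laws are tight. They are supported on the closed set of state–action pairs whose successors all lie in the state space. For bounded continuous $f$, the time average of $\mathbb E[f(Y_{t+1},k_{t+1})-f(Y_t,k_t)]$ tends to zero. The maps (9) are continuous, so under a limit law the next state has the same distribution as the current state. The conditional law of the action given the state is the required schedule.

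(b) Suppose first that $p_{\rm req}=p_{\rm work}$. Use the state and action as the label, start from the stationary law, and take $k$ as the initial balance. Match requesting users with working users. A user who chooses the wrong role is left unmatched now and forever, so he receives at most $0$.

The bounded process $Y$ satisfies (3), so it is the true shortfall. Since $Y\le(1+\omega)g$, all long-term utilities are nonnegative, and role deviations do not pay. Effort deviations do not pay by Lemma 1 with $\lambda=1$. The one-shot deviation principle gives sustainability, and (2) gives the loss.

If $p_{\rm work}>p_{\rm req}$, assign part of the population to alternate between rest and request. Choose its size so that the market clears. This adds at most $p_{\rm work}-p_{\rm req}$ to the idle mass.

If $p_{\rm work}<p_{\rm req}$, assign part of the population to work until a good report, request once, and repeat. In its stationary law this group is never idle and has net supply $\varepsilon/(2-\varepsilon)$ per member, so a suitable size clears the market. The utility gap between its two labels is $m/(1+\omega(1-\varepsilon))$. Effort is therefore optimal when $\omega((1-2\varepsilon)g-\varepsilon s)\ge s$, which holds near $\omega=1$ by (1). Utilities in this group are nonnegative, because always choosing $L$ yields at least $0$.

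In both groups an initial balance of one suffices. ∎

Upper bounds on action frequencies pass to the limit in (a). So do upper bounds on time averages of nonnegative continuous functions of the state. In the limit $\mathbb E(k'-k)=0$, so $p_{\rm work}-p_{\rm req}$ is at most the probability of uncredited work.

## IV. OPTIMAL DESIGN OF TWO-SIDED RATING PROTOCOLS

### A. A Schedule with Two Modes

Put
$$x=\ln(Y/m),\qquad Q=Y\omega^{-k},\qquad q=\ln(Q/m)=x+hk.$$
Thus $Q$ is the shortfall that the user would have after spending his whole balance. For $m/2\le Y\le me^{\bar x}$, the following facts follow from (9).

- A request raises $x$ by $h$ and leaves $q$ unchanged.
- Work changes $x$ by $h(1-2Z/Y)+O(h^2)$. Rest does the same with $g$ in place of $Z$. By the choice of $\bar x$, both changes lie in $[-Ch,-h/C]$.
- Credited work satisfies
$$\mathbb E(x'-x)=h(1-2e^{-x})+O(h^2),\qquad \mathbb E(q'-q)=2h(1-e^{-x})+O(h^2). \tag{10}$$
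- At $k=0$, credited work gives $Q'=(Q-\nu Z)/\omega^2$, and credited rest gives $Q'=(Q-\nu g)/\omega^2$.

By (10), the designer can steer $q$ through the timing of work alone. Work at $x>0$ pushes $q$ up, and work at $x<0$ pushes it down. Rest is needed only when this steering fails.

To measure such failures, define
$$\psi(t)=\ln\mathbb Ee^{t(Z-m)},\qquad \Psi(u)=\int_0^u\frac{\psi(t)}t\,dt,\qquad \Psi^*(d)=\sup_{u\ge0}\{ud-\Psi(u)\},$$
$$I(a)=\tfrac12\Psi^*\big(m(e^a-1)\big),\qquad \varphi(Q)=\inf_{\lambda\ge0}\mathbb Ee^{\lambda(X-Q)}.$$
The next lemma is proved in the Appendix.

**Lemma 3.** Fix $d_0<\kappa$.

(a) The function $\varphi$ is nonincreasing, vanishes for $Q>z_+$, and satisfies $\mathbb E\varphi((Q-\nu Z)/\omega^2)\le\varphi(Q)$. The function $-\ln\varphi$ is convex and vanishes at $m$.

(b) The ratio $\Psi^*(d)/d^2$ is smooth and positive on $[0,\kappa)$, with value $1/\sigma^2$ at $0$.

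(c) Uniformly for $0\le d\le d_0$, we have $-\ln\varphi(m+d)=(1+O(h))\Psi^*(d)/(2h)$.

(d) If $0<d\le d_0$ and $d^2/h\to\infty$, then $-\ln\mathbb P(X>m+d)=(1+o(1))\Psi^*(d)/(2h)$.

**Lemma 4.** Fix $\eta\in(0,1/10]$. Let $h\to0$ with $a:=hB\le\bar x$ and $hB^2\to\infty$. For small $h$, there is a stationary Markov schedule with no uncredited actions such that
$$\mathbb E\big(k-(1-\eta)B\big)_+=o(B),\qquad p_{\rm rest}\le\sqrt h\;\varphi\big(me^{(1-6\eta)a}\big).$$

*Proof:* Put $\delta=\eta a$, $q_1=a-4\delta$ and $q_2=a-5\delta$. Then $h=o(\delta^2)$. Also $\delta<0.07$, because $\bar x<\ln2$.

Start in *normal mode* with $Y=m$ and $k=\lceil q_1/h\rceil$. An *alarm* begins when $q$ falls below $q_2$. It ends, and normal mode resumes, when $q\ge q_1$. Actions are chosen as follows.

| Mode | Action |
|---|---|
| normal, $q\ge q_1$ | request if $x<-\delta$, otherwise work |
| normal, $q<q_1$ | request if $x<\delta$, otherwise work |
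| alarm, $k\ge1$ | request |
| alarm, $k=0$ | rest if $Q\le m+\sqrt h$, otherwise work |

In normal mode $q\ge q_2>\delta$, so every request has $k=(q-x)/h>0$. The quantity $Q$ falls only through work, and work starts only from $Q>m+\sqrt h$. Work and rest start only from $x\ge-\delta$, and every request ends with $x\le q_1$. By induction, at all times
$$Q\ge m+\tfrac12\sqrt h,\qquad -\tfrac32\delta\le x\le q_1. \tag{11}$$
So this is a schedule. In each of the following steps we bound the expected increment of a nonnegative potential and then average over time.

**Step (i): Frequency of alarms.** Let the potential be $(q_1-q)_+^2$ in normal mode and $0$ during alarms. We use the inequality
$$(y+y')_+^2\le y_+^2+2y_+y'+y'^2. \tag{12}$$
In normal mode with $q<q_1$, work has $x\ge\delta$, so $\mathbb E(q'-q)\ge0$ by (10). Hence in every normal period $(q_1-q)_+^2$ rises by at most $Ch^2$ in expectation. The start of an alarm removes at least $\delta^2$ from the potential, and its end adds nothing. The frequency $\alpha$ with which alarms start therefore satisfies
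$$\alpha\le Ch^2/\delta^2=o(h). \tag{13}$$

**Step (ii): Frequency of rest.** Let the potential be $\varphi(Q)$ during alarms and $0$ in normal mode. An alarm starts with $q\ge q_2-Ch\ge a-6\delta$, so it adds at most $\varphi(me^{a-6\delta})$. During the alarm, requests leave the potential unchanged. Work does not raise it in expectation, by Lemma 3(a).

At a rest, (11) gives $Q-m\in[\sqrt h/2,\sqrt h]$, and $Q'\ge Q+\nu s$. By Lemma 3(b) and (c), $1/C\le-\ln\varphi(Q)\le C$. Convexity gives
$$-\ln\varphi(Q')\ge\big(1+\nu s/\sqrt h\big)\big(-\ln\varphi(Q)\big).$$
So each rest lowers the potential by at least $\sqrt h/C$. The frequency of rest is thus at most $C\alpha\,\varphi(me^{a-6\delta})/\sqrt h$. With (13), this gives the stated bound.

**Step (iii): Size of the balance.** Define
$$G(x)=\delta x-\ln(2-e^x),\qquad N=hk+G(x).$$
Then $G'(x)=\delta+1/(2e^{-x}-1)$, and $G',G''$ are bounded on the range (11). For work, (10) gives
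$$\mathbb E(N'-N)=-\delta h(2e^{-x}-1)+O(h^2)\le-\delta h/C.$$
For a request with $x<-\delta$,
$$N'-N\le h\Big(-1+\delta+\frac1{1+2\delta}\Big)+O(h^2)\le-\delta h/C.$$
Every other request in normal mode has $q<q_1$ and $|x|\le\delta$. Since
$$N-q=\delta x-\ln\big(1-(e^x-1)^2\big), \tag{14}$$
we have $N\le q_1+\delta$ both before and after such a request.

Let $W=(N-q_1-\delta)_+$ in normal mode and $W=0$ during alarms. By (12), in normal mode the expected increment of $W^2$ is at most $-\delta hW/C+Ch^2$. When an alarm ends, $q\le q_1+Ch$ and $|x|\le a$, so (14) gives $W\le Ca$. The upper limit of the time average of $\mathbb EW$ is therefore at most
$$\frac{C(h^2+a^2\alpha)}{\delta h}\le\frac{Ch}{\eta^3a}=o(a).$$

By (11) and (14), $G(x)\ge(1+\delta)x\ge-2\delta$. Hence in normal mode $hk\le q_1+3\delta+W$. During an alarm, $hk=q-x\le q_1+2\delta$. In both cases $(hk-(1-\eta)a)_+\le W$. Lemma 2(a) completes the proof. ∎

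### B. Optimal Loss as a Function of the Balance

**Theorem 2.** Let $\omega\to1$, with $B=B(\omega)\ge0$.

(i) If $B=O(h^{-1/2})$, then $\Lambda(\omega,B)=\Theta(\sqrt h)$.

(ii) If $B\sqrt h\to\infty$ and $\limsup hB<a^*$, then
$$\Lambda(\omega,B)=\sqrt h\,\exp\Big(-(1+o(1))\frac{I(hB)}h\Big).$$
If also $hB\to0$, the exponent is $-(1+o(1))\,m^2hB^2/(2\sigma^2)$.

(iii) If $\liminf hB>a^*$, then $\Lambda(\omega,B)=0$ for all $\omega$ close enough to $1$, and a stationary protocol attains the social optimum.

*Proof:* Put $a=hB$. For bounded $a$, Theorem 1 gives
$$\Lambda(\omega,B)\ge\frac{\sqrt h}{C}\;\mathbb P\big(X>me^a+\sqrt h\big). \tag{15}$$

(i) The variance of $X$ is $\sigma^2\nu/(1+\omega^2)\sim\sigma^2h$, and its independent summands are $O(h)$. By Lindeberg's theorem, $(X-m)/\sqrt h$ converges to a nondegenerate normal law. Since $a=O(\sqrt h)$, the probability in (15) is bounded away from zero.

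For the upper bound we use a reflection scheme. Start at $(m,0)$ and request whenever $k=1$. At $k=0$, rest if $Q<m-\sqrt h$, work uncredited if $Q>m+\sqrt h$, and otherwise work with credit.

Rest and uncredited work move $Q$ toward $m$ by an amount between $h/C$ and $Ch$. Hence $|Q-m|\le\sqrt h+Ch$ at all times, and these two actions lower $(Q-m)^2$ by at least $h^{3/2}/C$. Credited work gives
$$\mathbb E(Q'-m)^2=\frac{(Q-m)^2+\nu^2\sigma^2}{\omega^4}\le(Q-m)^2+Ch^2.$$
So rest and uncredited work have frequency $O(\sqrt h)$. Lemma 2 yields a protocol with loss $O(\sqrt h)$ and all initial balances at most one. Starting from zero balances, let everybody rest for one period and then run this protocol. This adds $O(h)$ to the loss. Thus $\Lambda(\omega,B)\le\Lambda(\omega,0)=O(\sqrt h)$.

(ii) By Lemma 3(b), $I(a)/a^2$ is smooth and positive on $[0,a^*)$, with value $m^2/(2\sigma^2)$ at $0$. In particular $I(a)/h\to\infty$. Since $\sqrt h=o(a)$, the lower bound follows from (15) and Lemma 3(d).

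For the upper bound, fix $\eta$. The schedule of Lemma 4 has $\mathbb Ek\le B$ for small $h$, and $p_{\rm work}\le p_{\rm req}$. Lemmas 2(b) and 3(c) give
$$\Lambda(\omega,B)\le\sqrt h\,\exp\Big(-(1+O(h))\frac{I((1-6\eta)a)}h\Big).$$
On the range considered, $I((1-6\eta)a)=(1-O(\eta))I(a)$ uniformly. Now let $\eta\to0$.

(iii) Fix $a'$ with $a^*<a'<\min\{\bar x,\liminf hB\}$, and fix $\eta$ with $(1-6\eta)a'>a^*$. Apply Lemma 4 with $a'/h$ in place of $B$. Lemma 3(a) gives $p_{\rm rest}=0$. All work is credited, so stationarity gives $p_{\rm req}=p_{\rm work}$. By Lemma 2(b), the loss is zero. ∎

### C. Optimal Total Loss from Zero Balances

A platform that imposes $\rho\le1$ from its launch can raise the mean balance only by leaving servers idle. Let $R(\omega)$ be the infimum of the total undiscounted loss $\sum_{t\ge0}(U^*-U_t)$ over sustainable protocols that obey the ratio rule with $k_0=0$.

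**Theorem 3.** For every $\omega$, we have $R(\omega)\ge U^*a^*/h$. As $\omega\to1$,
$$R(\omega)=(1+o(1))\,\frac{g-s}{2(1-\omega)}\,\ln\Big(1+\frac{\varepsilon s}{(1-2\varepsilon)(g+s)}\Big).$$

*Proof:* *Lower bound.* Suppose that a protocol has finite total loss $S$. The mean balance rises by at most $\iota_t$ in period $t$, so by (2) it never exceeds $S/U^*$. The discounted loss from date $t$ onward tends to zero as $t\to\infty$. Theorem 1, applied from date $t$, forces $hS/U^*\ge a^*$.

*Upper bound.* Fix $a\in(a^*,\bar x)$ and put $T=\lceil a/h\rceil$. As in Theorem 2(iii), Lemma 4 gives a stationary schedule with no rest, with $p_{\rm req}=p_{\rm work}$, and with $\mathbb E(k-(1-\eta)a/h)_+=o(1/h)$ for some fixed $\eta>0$. Its counter $k$ need not be bounded, so users must enter it gradually while the market continues to clear.

For $t\ge T$, put $\ell_t=T-2+(t-T)/3$ and $p_t=\mathbb P(k>\ell_t)$. The sequence $p_t$ is nonincreasing. Markov's inequality gives $p_T=o(1)$, and
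$$\sum_{t\ge T}p_t\le1+3\,\mathbb E(k-T+2)_+=o(1/h).$$
Define $w_t$ and $\bar w_t$ by the same recursion $y_t=(1-\varepsilon)y_{t-1}+p_t$, starting from $w_{T-1}=0$ and $\bar w_{T-1}=p_T/\varepsilon$. By induction, $\bar w_t\ge\max\{w_t,p_{t+1}/\varepsilon\}$, so $\bar w_t$ is nonincreasing. Summing the recursion gives $\sum_t\bar w_t=o(1/h)$.

Give each user three independent objects:

- a simulated trajectory of the stationary schedule;
- a uniformly random phase modulo $3$;
- an earliest entry date $J\ge T$, with $\mathbb P(J>t)=3(\bar w_{t-1}+2p_t)$ for $t\ge T$.

The law of $J$ is well defined for small $h$.

Everybody rests before date $T$. A user becomes a *member* at the first $t\ge J$ at which his simulated counter is at most $\ell_t$. From then on he follows the schedule, and his real reports replace the simulated ones. This does not change the law of the trajectory.

Before entry, a user will request only at dates congruent to his phase. His balance at a date $t\ge T$ up to entry is therefore at least $\ell_t$. So the ratio rule holds both before and after entry.

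If all users with $J\le t$ were members, their requests and work would balance exactly. Those who are not yet members have mass at most $p_t$. Hence the members' excess demand $e_t$ satisfies $|e_t|\le p_t$.

We clear this excess with users who are still waiting. At date $t\ge T$, select at random a mass $w_t$ of the users with $J>t+1$ and phase $t+1$. They work, and a good report earns one request at date $t+1$. Also give a free request at date $t$ to a random mass $f_t=p_t-e_t\in[0,2p_t]$ of the users with $J>t$ and phase $t$ who did not work at date $t-1$. All other nonmembers rest.

There are enough such users because $\mathbb P(J>t)/3\ge w_{t-1}+f_t$. The market clears because
$$w_t=(1-\varepsilon)w_{t-1}+f_t+e_t .$$

A waiting worker's report affects only his next period. His effort is optimal because $\omega(1-2\varepsilon)g\ge s$ near $\omega=1$. Each such job has nonnegative net value, as does membership, so exclusion again deters role deviations. The protocol is therefore sustainable.

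Nobody is refused, and only nonmembers are idle. By (2), the total loss is at most
$$U^*\Big(T+\sum_{t\ge T}\big(\mathbb P(J>t)+p_t\big)\Big)=(1+o(1))\,U^*a/h.$$
Now let $a\downarrow a^*$. ∎

### D. Optimal Loss with a Stricter Ratio Rule

The ratio in [2] counts role choices, so an idle server earns credit. Under the *strict rule*, the balance rises only for a working server, falls only for a served client, and must remain nonnegative. As before, it does not depend on reports. Let $\Lambda^\circ(\omega,B)$ be the corresponding optimal loss.

**Theorem 4.** Let $\omega\to1$ with $B\ge1$ and $hB\to a\in[0,\infty]$. Then
$$\Lambda^\circ(\omega,B)\ \longrightarrow\ \tfrac12\big(e^{-a}z_+-m\big)_+ .$$
In particular, the limit is $\kappa/2$ for every fixed $B\ge1$.

*Proof:* *Lower bound.* Take $\omega$ large enough that $z_+\le(1+\omega)g$. Put
$$M=\sup_t\operatorname{ess\,sup}\big(\omega^{k_t}z_+-Y_t\big)<\infty.$$
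We bound $\omega^kz_+-Y$ at an arbitrary date.

For a served client, (3) gives $\omega^kz_+-Y\le\omega M$. For a working server, (4) gives
$$Y\ge\nu z_++\omega Y^+\ge\nu z_++\omega(\omega^{k+1}z_+-M),$$
so $\omega^kz_+-Y\le\nu z_+(\omega^k-1)+\omega M\le\omega M$. In the remaining cases the balance is unchanged and the payoff is at most zero, so
$$\omega^kz_+-Y\le(1-\omega)z_+-\nu g+\omega M\le\omega M.$$

Thus $M\le\omega M$, and so $M\le0$. Jensen's inequality gives $\mathbb EY_0\ge\omega^Bz_+$. By (5), $\Delta\ge(\omega^Bz_+-m)/2$.

*Upper bound.* If $a>a^*$, use the protocol of Theorem 2(iii). Nobody in it is idle or refused, so it obeys the strict rule.

For $a\le a^*$ we use credited work and uncredited rest. The counter is then the strict balance, and stationarity gives $p_{\rm req}=p_{\rm work}$. Fix a small $\delta>0$ with $a^*+3\delta<\bar x$, and put $q_1=a^*+2\delta$ and $q_2=a^*+\delta$. By Lemma 2 and (5), it suffices to find a schedule with $k\le B$ whose time-averaged mean shortfall is at most $z_+e^{-a+3\delta}+o(1)$.

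Suppose that $a=0$. Start with $k=0$ and $q=q_1$, and request whenever $k=1$. At $k=0$, work if $q<q_1$ and rest otherwise. Work at $k=0$ surely raises $Q$ when $Q>z_+$, while uncredited rest lowers it. Hence $|q-q_1|\le Ch$ at all times, and $Y\le Q\le z_+e^{2\delta+Ch}$.

Suppose that $0<a\le a^*$. Take $4\delta<a$ and put $\hat x=a^*-a+3\delta$, so that $3\delta\le\hat x<a^*$. Start in normal mode with $x=\hat x$ and $k=\lceil(q_1-\hat x)/h\rceil$. Use the alarms of Lemma 4 with the new levels $q_1,q_2$. In normal mode, request if $x<\hat x$. Otherwise, work if $q<q_1$ and rest if $q\ge q_1$.

At all times $q_2-Ch\le q\le q_1+Ch$ and $x\ge\hat x-Ch$. Hence no rest occurs during alarms, and $hk\le a-\delta+Ch\le hB$ for small $h$. Step (i) of Lemma 4 applies unchanged, so alarms start with frequency $O(h^2)$. Here and below the implied constants may depend on $\delta$.

An alarm first spends the balance, which takes $O(1/h)$ periods. After that, each work period raises $Q$ by at least $\nu(Q-z_+)\ge\delta h/C$. So the alarm lasts $O(1/h)$ periods. Afterwards $x$ falls by at least $h/C$ per period until it is below $\hat x$ or another alarm starts. Once below $\hat x$, it stays below $\hat x+h$ until the next alarm.

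The event $x>\hat x+h$ therefore has frequency $O(h)$. The time-averaged mean shortfall is at most $me^{\hat x}+O(h)=z_+e^{-a+3\delta}+O(h)$, as required. ∎

## V. EVALUATION RESULTS

Table II evaluates the formulas at $b=1$, $c=0.4$ and $s=0.2$, values used in [2]. Assumption (1) holds in every row.

**TABLE II. Constants against the monitoring error**

| $\varepsilon$ | $U^*$ | $a^*$ | $a^*/h$ at $\omega=0.999$ | $\kappa/(2U^*)$ |
|---|---|---|---|---|
| 0.05 | 0.175 | 0.0147 | 14.7 | 3.2% |
| 0.10 | 0.150 | 0.0351 | 35.1 | 8.3% |
| 0.15 | 0.125 | 0.0639 | 63.8 | 17.1% |

By Theorem 1, the fourth column is a lower bound on the mean balance needed for the social optimum. It grows with patience. Under the ratio rule a long run of good reports must be rewarded through earlier consumption, and patient users value such a change of timing less.

The last column is the limiting relative loss under the strict rule with a fixed balance $B\ge1$. Under the rule of [2], the corresponding limit is zero by Theorem 2(i). Giving credit for unused offers matters because it lets the platform reward a user by excusing him from work.

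## VI. CONCLUSION AND FUTURE WORK

We determined how the ratio rule limits two-sided rating protocols for a continuum of patient users under assumption (1). With a small mean balance, the optimal loss has order $\sqrt{1-\omega}$. Beyond the scale $(1-\omega)^{-1/2}$ it decays at an explicit rate, and the critical balance at which it vanishes is $(1+o(1))a^*/(1-\omega)$. The same constant $a^*$ determines the least total loss of a platform that starts from zero. If only delivered service counts, the limiting loss is governed by the maximum $z_+$ of $X$ rather than by its tail, and it stays positive when $\lim hB<a^*$.

Several questions remain open. We did not determine the leading constant in Theorem 2(i), or the precise decay when $hB\to a^*$. The upper bounds in Theorem 2(ii) and (iii) use uneven initial balances, and we do not know whether equal allowances do as well. Our constructions also use a continuum of users and of labels. Finite populations, finite label sets and ratings hidden from their owners would each require new arguments.

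## APPENDIX: PROOF OF LEMMA 3

(a) Monotonicity and the vanishing above $z_+$ follow from the definition. The function $-\ln\varphi$ is a supremum of affine functions, and $\varphi(m)=1$ by Jensen's inequality. For any $\lambda\ge0$, use $\lambda\omega^2$ in the definition of $\varphi$. By (6),
$$\mathbb E\varphi\Big(\frac{Q-\nu Z}{\omega^2}\Big)\le\mathbb Ee^{\lambda(\omega^2X+\nu Z-Q)}=\mathbb Ee^{\lambda(X-Q)}.$$
Now take the infimum over $\lambda$.

(b) The function $\psi$ is smooth and strictly convex, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\sigma^2$. Hence $\Psi'(u)=\psi(u)/u$ is smooth, has a positive derivative on $[0,\infty)$, and increases from $0$ to $z_+-m=\kappa$. So $\Psi^*$ is smooth on $[0,\kappa)$ and positive away from zero. Finally, $\Psi(u)=\sigma^2u^2/4+O(u^3)$ gives $\Psi^*(d)=d^2/\sigma^2+O(d^3)$.

(c) Put
$$K(u)=\ln\mathbb Ee^{u(X-m)/\nu}=\sum_{j\ge0}\psi(ue^{-2hj}).$$
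Since $\psi$ is increasing on $[0,\infty)$, comparison with an integral gives
$$\frac{\Psi(u)}{2h}\le K(u)\le\frac{\Psi(u)}{2h}+\psi(u).$$
Both $\psi(u)$ and $\Psi(u)$ are within constant factors of $\min\{u,u^2\}$. So $K(u)=(1+O(h))\Psi(u)/(2h)$ uniformly for $u\ge0$.

Now $-\ln\varphi(m+d)=\sup_{u\ge0}\{ud/\nu-K(u)\}$ and $\nu=2h(1+O(h))$. This supremum therefore lies between the two values $(1\pm Ch)\Psi^*((1\pm Ch)d)/(2h)$. Part (b) gives the claim.

(d) Markov's inequality gives $\mathbb P(X>m+d)\le\varphi(m+d)$. For the other direction, fix $\gamma>0$ with $(1+2\gamma)d_0<\kappa$. Tilt the law by the density $e^{u(X-m)/\nu-K(u)}$, choosing $u\ge0$ so that the tilted mean of $X-m$ is $(1+\gamma)d$.

The $Z_j$ remain independent and bounded, so the tilted variance of $X$ is $O(h)=o(d^2)$. By Chebyshev's inequality, the event $d<X-m<(1+2\gamma)d$ eventually has tilted probability at least $1/2$. Therefore
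$$\mathbb P(X>m+d)\ge\tfrac12e^{K(u)-u(1+2\gamma)d/\nu}\ge\tfrac12\varphi\big(m+(1+2\gamma)d\big).$$
Apply (b) and (c), and let $\gamma\to0$. ∎
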